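# Para-active learning with nested sifters: the cost of delay in labels and broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that selects examples for a parallel learner works with an out-of-date model. We show that this need not cost accuracy, and we determine what it costs in labels. Our query probabilities only decrease, so a stale node selects everything that an up-to-date node would. For every VC class and every data-independent pattern of late, reordered or lost messages, the learner keeps the optimal passive excess risk for the $n_t$ examples reported by time $t$. It requests $O(\nu t)+\tilde O(\sum_{s\le t}\min\{1,\mathfrak s/n_s\})$ labels, where $\nu$ is the best error in the class and $\mathfrak s$ is the star number. A lower bound matches the sum up to logarithmic factors, for each fixed class and each pattern. If nodes may read labels before deciding what to send, and delays are at most $B$, then $O(B+\nu t)+\tilde O(d)$ broadcasts suffice for every class of VC dimension $d$.

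## 1 Introduction

When training data are spread over many machines, the number of examples exchanged becomes a central cost. Boosting protocols need few examples if the data are noise-free, or if a constant multiple of the best error $\nu$ is acceptable [2, 3]. Matching the best error is more expensive [4, 5]. Agarwal, Bottou, Dudík and Langford [1] proposed letting an active learner on each node choose what to broadcast. They analyzed the importance weighted learner (IWAL) of [6] under delayed updates. For a finite class $\mathcal H$ and delays at most $B$, they obtained excess risk of order $\sqrt{C_0\log t/(t-B)}$ from
$$B+2\theta_0\nu t+O\big(\theta_0\sqrt{C_0t\log t}+\theta_0C_0\log t\big)$$
labels. Here $C_0=O(\log(|\mathcal H|/\delta))$ and $\theta_0$ is the disagreement coefficient.

Active learning without delays has advanced considerably since then. The dependence on $\theta_0$ was refined in [7, 8], and Hanneke and Yang [9] identified the star number $\mathfrak s$ as its distribution-free counterpart. Hanneke [10] removed such factors from the leading term, reaching excess risk $\epsilon$ with $O((d+\log(1/\delta))\nu^2/\epsilon^2)+\tilde O(d\min\{\mathfrak s,1/\epsilon\})$ labels. These learners, like batch learners [11], receive the answers to their queries before they change their query rule. A para-active learner does not control when answers arrive, and it must have an accurate classifier at every time.

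Our approach rests on a property that we call *nesting*: at each point, the query probability never increases. A stale copy of a nested sifter selects a superset of the examples that are needed. The updater can discard the surplus and reproduce the undelayed run exactly. Running an undelayed learner on feedback as it arrives is familiar from bandit problems [12], and version space methods [13] are nested automatically. Those methods, however, query at rate $\theta_0\nu$. Our main construction is a nested sifter whose rate falls to $O(\nu)$ and which learns from the selected examples alone.

This improves both theorems of [1]. The excess risk becomes the optimal passive one, and the disagreement coefficient leaves the leading term of the label complexity. The dependence on the delays is nearly optimal for each individual delay sequence.

The construction also separates communication from label complexity, which coincide in [1]. If a node may read a label before deciding whether to send the example, the VC dimension replaces the star number. The closest result of this kind that we know is due to Balcan and Hanneke [14]. They use $\tilde O(d\nu^2/\epsilon^2+d)$ class-conditional queries, with immediate answers and with the whole unlabeled sample held by the learner.

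Section 2 describes the algorithms and summarizes their costs. Section 3 states the guarantees and lower bounds. The proofs are in the appendices.

## 2 Parallel active learning

The examples $(X_s,Y_s)$ are i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. The class $\mathcal H$ is countable, comes with a fixed enumeration, and has VC dimension $d\ge1$. As in [15], we assume measurability and that minimal risks are attained. Write $\ell_h=\mathbf 1\{h(x)\ne y\}$ and $\operatorname{err}(h)=\mathbb E\ell_h$. Let $h^*$ minimize the error over $\mathcal H$, and put $\nu=\operatorname{err}(h^*)$.

The *star number* $\mathfrak s\in[d,\infty]$ is the supremum of those $k$ for which there are points $x_1,\dots,x_k$ and $h_0,\dots,h_k\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$.

Throughout, $\epsilon,\delta\in(0,1/2]$ and $C=d+\ln(1/\delta)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $\tilde O$ hides logarithmic factors.

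Example $s$ carries an independent coin $U_s$, uniform on $[0,1]$. Its *report* is $(X_s,Y_s,U_s)$ if the example is selected, and a skip notice otherwise. The report reaches the updaters at a time $A_s>s$, possibly infinite. All updaters see the reports in the same order and share a random seed. The *schedule* $(A_s)$ is fixed in advance and unknown to the learner. We put
$$n_t=|\{s:A_s\le t\}|.$$
In [1], the first $t-\tau(t)$ examples are available at time $t$. This is a special case, with $n_t\ge t-\tau(t)$.

### 2.1 Algorithms

**States.** A state is a pair of functions $a_0,a_1:\mathcal X\to[0,1]$ with $a_0+a_1\le1$. The value $a_y(x)$ is the share of the prediction at $x$ that has been irrevocably given to label $y$. Define
$$w=1-a_0-a_1,\qquad p=1-\max\{a_0,a_1\}.$$
The *live measure* is $\mu=w(x)\mathcal D$.

For a measure $\mu$ of mass at most one, we write $\mu[\cdot]$ for integrals and $\operatorname{err}_\mu(h)=\mu[\ell_h]$. A *draw* from $\mu$ is an example distributed according to $\mu$, or a blank with the remaining probability. Keeping an example when $U\le w(X)$ gives a draw from the live measure.

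For a classifier $f$ and a function $\phi:\mathcal X\to[0,1]$, the operation **Commit**$(f,\phi)$ adds $w(x)(1-\phi(x))$ to $a_{f(x)}(x)$. It replaces $w$ by $w\phi$, and it never increases $p$.

The next two routines find where commitment to $f$ should be withheld. Both take draws from a measure $\mu$. Let $D_h=\{x:h(x)\ne f(x)\}$.

> **Cover**$(f,m,b)$
>
> 1. Take $m-1$ draws and list the non-blank ones. Toss a coin with heads probability $1/32$ for each. *Mark* a point if $f$ errs on it or its coin shows heads.
> 2. The *greedy rule* acts on such a list, starting with all points uncovered. While some $h\in\mathcal H$ satisfies
> $$\#\{\text{marked uncovered points in }D_h\}>\tfrac18\#\{\text{uncovered points in }D_h\}+b,$$
> it picks the first such $h$ and covers all points in $D_h$.
> 3. Return the set $G$ of those $x$ that the greedy rule covers when a marked copy of $x$ is appended to the list.

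> **Narrow**$(f,m,b,L)$
>
> 1. Set $G_0=\emptyset$. For $i=1,\dots,L^2$, run Cover$(f,m,b)$ on fresh draws, treating those in $G_{i-1}$ as blanks. Let $G_i$ be the union of the result with $G_{i-1}$.
> 2. Return $\phi=\sum_{l=0}^L\omega_l\mathbf 1_{G_{lL}}$, where $\omega_l=2^l/(2^{L+1}-1)$.

Setting aside a noisy union of disagreement sets is the central idea of [10], and is related to learning with abstention [16]. Appending the test point is borrowed from conformal prediction [17]. The extra marks are a form of randomized response [18].

**Producing a classifier.** Our passive learner $\mathcal P$ is that of Mathiasen, Qian and Zhivotovskiy [15, Theorem 1]. Given $N$ i.i.d. examples from a distribution with best-in-class error $\nu'$, it has error at most
$$\nu'+O\big(\sqrt{\nu'C/N}+C/N\big)\tag{1}$$
with probability at least $1-\delta$. It uses neither $\nu'$ nor $\delta$. To run it on draws from $\mu$, we regard a blank as an extra point at which the label and all hypotheses equal $0$.

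> **Finish** (input: a state and two blocks of $N$ reports)
>
> 1. Run $\mathcal P$ on the draws from the live measure given by the first block, obtaining $\hat h$. Set $g=a_1+w\hat h$ and $F=\mathbf 1\{g\ge1/2\}$.
> 2. Write $\min\{g,1-g\}=\sum_{l\ge1}2^{-l}\mathbf 1_{E_l}$ in binary.
> 3. In the second block, consider the examples with $X\in E_l$ and $U\le2^{-l}$. Let $\hat\alpha_l$ and $\hat\beta_l$ be $2^l/N$ times the numbers of these on which $F$ is wrong and right, respectively. Put
> $$\sigma_l=\sqrt{2^l\ln(2^{l+4}/\delta)/N},\qquad c_l=\big(\sqrt{\hat\alpha_l}-\sigma_l\big)_+^2-\big(\sqrt{\hat\beta_l}+\sigma_l\big)^2.$$
> 4. If no $c_l$ is positive, return $F$. Otherwise return $F$ flipped on the set $E_l$ with the largest $c_l$.

Only finitely many $c_l$ can be positive, since $\hat\alpha_l\le2^l$. Both $w$ and $\min\{g,1-g\}$ are at most $p$, so Finish needs only the examples with $U\le p(X)$.

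**The nested learner.** Given a tolerance $\epsilon$, let $L$ and $J$ be the least positive integers with
$$2^L\ge\frac{2^{10}dL^4}{\epsilon\delta},\qquad 2^J\ge\frac{32dL^4}{\epsilon}.$$
Then $L=O(\log(d/(\epsilon\delta)))$ and $J\le L-4$. Put $\rho_j=8dL/2^j$ and $M=2^{J+2}-4=O(dL^4/\epsilon)$. For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set on which members of $V$ disagree.

> **Algorithm 1: nested para-active learning**
>
> *Sifter.* Query and broadcast example $s$ if $U_s\le p(X_s)$ in the current state.
>
> *Updater.* Start with $a_0=a_1=0$ and $V=\mathcal H$. Read reports in order of arrival, breaking ties by index. Epoch $j=1,\dots,J$ runs as soon as two further blocks of $2^j$ reports are available. It converts them to draws from the live measure and proceeds as follows.
>
> 1. In the first block, let $\hat e(h)$ be the fraction of draws that are errors of $h$, and let $\hat w$ be the fraction that are not blank. Let $f$ minimize $\hat e$ over $V$.
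> 2. If $j<J$, Narrow has never been called, and $\hat w\le\mathfrak sL^5/2^j$, set $V\leftarrow\{h\in V:\hat e(h)\le4\hat e(f)+3\rho_j\}$ and $\phi=\mathbf 1_{\mathrm{DIS}(V)}$.
> 3. Otherwise compute $\phi=\text{Narrow}(f,m,\epsilon m/(8L),L)$ from the second block, with $m=\lceil2^j/L^2\rceil$.
> 4. Commit$(f,\phi)$.
>
> *Output $h_t$.* If $n_t<4$, output any classifier. If $4\le n_t<2M$, apply Finish to the two blocks of the last completed epoch and the state that preceded that epoch. If $n_t\ge2M$, apply it to the final state and two blocks of $\lfloor n_t/4\rfloor$ reports following the first $M$.

The epochs consume $M$ reports in total. Step 2 is a standard disagreement step in the manner of [13].

**Sifters that read labels.** In parallel training the labels are often already on the nodes. The second algorithm uses them to send the live mistakes of a reference classifier while thinning its correct predictions, as in boosting by filtering [19]. It assumes a known bound $B\ge1$ on the delays. To *pause* means to skip $B$ examples, after which all earlier reports have arrived.

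> **Algorithm 2: para-active learning with visible labels**
>
> *Phase 0.* Broadcast $B$ examples and pause. At times $B<t\le2B$, output $\mathcal P$ applied to the first $t-B$ examples. Let $f$ be the last of these outputs.
>
> *Phase $k=1,2,\dots$* Set $N=2^kB$, $L=\lceil3\log_2(4N/\delta)\rceil$, $R=\min\{2^k,L\}$ and $m=\lceil N/L^3\rceil$. Reset $a_0=a_1=0$.
>
> 1. For stages $i=1,\dots,R$, let $\gamma_i=2^{i-R}$. Among the next $L^2(m-1)$ examples, broadcast the mistakes of $f$ that have $U\le w(X)$, and the other examples that have $U\le\gamma_iw(X)$. Pause. Using these reports as draws, compute $\phi=\text{Narrow}(f,m,4dL,L)$ and Commit$(f,\phi)$.
> 2. Among the next $2N$ examples, broadcast those with $U\le p(X)$. Pause and run Finish. Its result becomes the current output, and its intermediate classifier $F$ becomes the next $f$.

### 2.2 Running time and communication complexity

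We measure communication in examples, as in [1]. Skip notices amount to counters, which delayed IWAL also needs in order to normalize its error estimates. No updater sees an unselected point. The table gives the orders of the bounds for delays at most $B$, with $n=t-B$. The coefficient $\theta\le\max\{1,\theta_0\}$ is defined in Section 3.2.

| | Excess risk | Broadcasts |
|---|---|---|
| Delayed IWAL [1], leading terms | $\sqrt{C_0\log n/n}$ | $B+\theta_0\nu t+\theta_0\sqrt{C_0t\log t}$ |
| Algorithm 1 | $\epsilon+\sqrt{\nu C/n}+C/n$ | $B+(\nu+\epsilon)t+\tilde O(\min\{\mathfrak s,\theta d(1+\nu/\epsilon)\})$ |
| Algorithm 2 (labels visible) | $\sqrt{\nu C/n}+\tilde O(d/n)$ | $B+\nu t+\tilde O(d)$ |

In the first two rows, broadcasts equal label queries. Our gains concern accuracy, labels and communication, and we claim no gain in running time. Delayed IWAL needs two risk minimizations per example and returns a member of $\mathcal H$. Our algorithms are heavier, and their outputs, like those of [10, 15], are deterministic classifiers that may lie outside $\mathcal H$.

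## 3 Active learning with delays

### 3.1 Generalization error bound

The schedule affects the accuracy of Algorithm 1 only through the number of reports received. The proof is in Appendix A.

**Theorem 1.** *For every schedule and each $t$ with $n_t\ge1$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\operatorname{err}(h_t)-\nu\le O\left(\epsilon+\sqrt{\frac{\nu C}{n_t}}+\frac C{n_t}\right).$$

For a run of length $T$, the choice $\epsilon=1/T$ makes the first term redundant. What remains is the minimax rate of passive learning from $n_t$ labeled examples [15]. Compared with Theorem 1 of [1], it gains a factor $\sqrt\nu$ in the leading term, removes the factor $\log n_t$, and replaces $\log|\mathcal H|$ by $d$.

Delays bounded by $B$ give $n_t\ge t-B$. Such delays may even depend on the data, provided the updaters hold report $s$ until time $s+B$. For random schedules independent of the data and coins, Theorems 1 and 2 apply conditionally on the schedule. In particular, if the delays up to time $t$ are at most $B_t<t$ with probability $1-\delta$, Theorem 1 holds with $t-B_t$ in place of $n_t$ and confidence $1-2\delta$.

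### 3.2 Label complexity

We need the disagreement coefficient only at radii above the noise level:
$$\theta=\max\Big\{1,\ \sup_{r\ge\nu+\epsilon}\frac1r\,\mathbb P\big(X\in\mathrm{DIS}(\{h:\mathbb P(h\ne h^*)\le r\})\big)\Big\}.$$
Note that $\theta(\nu+\epsilon)\le2$. The algorithm knows neither $\theta$ nor $\nu$. The next theorem is proved in Appendix B, and we read $1/0$ as $\infty$.

**Theorem 2.** *For every schedule, the expected number of queries made by Algorithm 1 in $t$ steps is*
$$O\Bigg((\nu+\epsilon)t+\sum_{s\le t:\ n_s<M}\min\Big\{1,\ \frac{\mathfrak sL^5}{n_s},\ \theta\Big(\nu+\epsilon+\frac{dL}{n_s}\Big)\Big\}\Bigg).$$

For $\epsilon=1/T$, the last entry of the minimum is the per-example bound of [1] without its square-root term, up to the choice of logarithmic factor. For delays at most $B$, summing gives
$$O\big(B+(\nu+\epsilon)t+\min\{\mathfrak sL^6,\ \theta d(1+\nu/\epsilon)L^4\}\big).\tag{2}$$

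For example, $\epsilon=\sqrt{C/T}$ retains the accuracy guarantee of [1], up to a constant, throughout a run of length $T\ge4C$. The run then uses $O(B+\nu T)+\tilde O(\sqrt{dT})$ labels, whatever the disagreement coefficient.

Tolerating delays also costs nothing relative to [10]. With $B=1$ and $t$ of order $(\nu+\epsilon)C/\epsilon^2$, we obtain excess risk $O(\epsilon)$ from $O(C\nu^2/\epsilon^2)+\tilde O(\min\{\mathfrak s,d/\epsilon\})$ expected queries. This has $\mathfrak s$ where [10] has $d\mathfrak s$.

We next show that the dependence on the schedule is necessary. For $\kappa\ge1$, call a learner *$\kappa$-accurate up to $T$* if, for every distribution, every schedule and every $t\le T$, its excess risk is at most $\kappa(\sqrt{\nu d/n_t}+d/n_t)$ with probability at least $3/4$. It may see all unlabeled points and know their distribution, but it does not know future arrival times. Algorithm 1 with $\epsilon=1/T$ and $\delta=1/4$ is $O(1)$-accurate.

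**Theorem 3.** *Let $\mathfrak s\ge2$, and fix a learner that is $\kappa$-accurate up to $T$. For every schedule and every $t<T$, there is a distribution with $\nu=0$ on which the expected number $Q$ of queries in $t$ steps satisfies*
$$Q+1=\Omega\Big(\frac1{\kappa^2d\log(2t)}\sum_{s\le t}\min\{1,\mathfrak s/n_s\}\Big).$$
*For every $d$, there is also a class with $\mathfrak s=2d$ for which the same conclusion holds with*
$$Q+d=\Omega\Big(\frac1{\kappa\log(2t)}\sum_{s\le t}\min\{1,\mathfrak s/n_s\}\Big).$$

The proof is in Appendix C. The term $\nu t$ is necessary by a known result. For $d\ge2$ and $2\eta\le\nu\le1/4$, excess risk $\eta$ requires $\Omega(d\nu^2/\eta^2)$ queries on some distribution with best error $\nu$ [20]. At $\eta\asymp\sqrt{\nu d/t}$, this is $\Omega(\nu t)$.

### 3.3 Broadcast complexity

Intervals and halfspaces in the plane have infinite star number. For such classes, Theorem 3 forces nearly linearly many queries, even without noise. Broadcasts need not follow queries once the labels are visible.

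**Theorem 4.** *Suppose every report arrives within $B$ steps. For each $t>B$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\operatorname{err}(h_t)-\nu\le O\left(\sqrt{\frac{\nu C}{t-B}}+\frac{d\log^5(t/\delta)}{t-B}\right).$$
*Its expected number of broadcasts in $t$ steps is*
$$O\big(B+\nu t+d\log^6(t/\delta)\big).$$

This algorithm needs no horizon or tolerance. Its sifters are *memoryless*: each decision depends only on the current labeled example, earlier reports and shared coins. Among such protocols, the term $\nu t$ is optimal at this accuracy.

**Theorem 5.** *Let $d\ge2$ and $0<16\eta\le\bar\nu\le1$. Consider a protocol with memoryless sifters whose output at a fixed time depends only on the reports and coins. Suppose its excess risk is at most $\eta$ with probability at least $3/4$ whenever $\nu\le\bar\nu$. Then it makes $\Omega(d\bar\nu^2/\eta^2)$ expected broadcasts on some such distribution.*

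Both theorems are proved in Appendix D.

## 4 Conclusion

Nested sifters let a delayed learner reproduce an undelayed run. Delay then costs only surplus queries, whose number is governed by $\sum_s\min\{1,\mathfrak s/n_s\}$. With visible labels and bounded delays, communication depends on neither the star number nor the disagreement coefficient. Our results are theoretical, and efficient implementations remain open. So do the exact logarithmic factors, and the factor $d$ between Theorems 2 and 3 for an arbitrary class.

## Appendix A. Generalization bounds for nested sifting

We measure a state by the error obtained if $h^*$ receives all the uncommitted weight:
$$\Phi=\mathbb E\,a_{1-Y}(X)+\operatorname{err}_\mu(h^*).$$
Initially $\Phi=\nu$, and always $\Phi\le1$. Commit$(f,\phi)$ changes $\Phi$ by
$$\mu[(1-\phi)(\ell_f-\ell_{h^*})].\tag{3}$$
Write $\bar w$ and $\bar p$ for the averages of $w$ and $p$ over $X$. Since $p=w+\min\{a_0,a_1\}$,
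$$\bar p\le\bar w+\Phi.\tag{4}$$

In the first two lemmas, $\mu$ is any fixed measure of mass at most one and $f$ is a fixed classifier. For $S\subseteq\mathcal X$, put $\mu(S)=\mu[\mathbf 1_S]$ and $\zeta(S)=\mu[\ell_f\mathbf 1_S]$. The symbol $\Xi$ may be given either of two values:

- $\Xi=\mathfrak s\ln(m+1)$, provided $f\in\mathcal H$;
- $\Xi=1$, provided $b\ge4d\ln(m+1)$.

**Lemma 1.** *For $m\ge1$ and $b\ge0$, the output $G$ of Cover satisfies*
$$\mathbb E\,\zeta(D_h\setminus G)\le\mu(D_h)/8+b/m\quad\text{for each }h\in\mathcal H,$$
$$\mathbb E\,\mu(G)\le32\,\mathbb E\,\zeta(G)+64\,\Xi/m.$$

*Proof.* Add an $m$-th draw with its own coin. Let $Z_i$ indicate that $f$ errs on draw $i$, and let $\xi_i$ indicate heads. Both are zero for blanks. Run the greedy rule on all $m$ draws. Let $I$ be the set of covered indices and $k$ the number of picks. Write $Z(I)$ and $\xi(I)$ for sums over $I$.

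If draw $m$ is marked, then $m\in I$ exactly when $X_m\in G$. The greedy rule ignores the order of the list. Exchangeability therefore gives
$$m\,\mathbb E\zeta(D_h\setminus G)=\mathbb E\sum_{i\notin I}Z_i\mathbf 1\{X_i\in D_h\},\qquad m\,\mathbb E\zeta(G)=\mathbb EZ(I),\qquad \frac m{32}\,\mathbb E\mu(G)=\mathbb E\xi(I).$$
By the stopping condition, the first sum is at most $\frac18\#\{i:X_i\in D_h\}+b$. This proves the first claim.

Adding the inequalities that justified the $k$ picks gives
$$Z(I)+\xi(I)\ge|I|/8+bk.\tag{5}$$
Condition on the draws but not on the coins. The set $I$ belongs to the family of traces, on the non-blank draws, of finite unions of sets $D_h$. Let $\pi$ be positive weights on this family with sum at most one. Every fixed member $I'$ satisfies $\mathbb Ee^{\xi(I')}\le e^{|I'|/16}$. By Jensen's inequality,
$$\mathbb E\big[\xi(I)-|I|/16+\ln\pi(I)\big]\le\ln\sum_{I'}\pi(I')\,\mathbb Ee^{\xi(I')-|I'|/16}\le0.$$
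Together with (5), this yields
$$\mathbb E\xi(I)\le\mathbb EZ(I)+\mathbb E\big[2\ln(1/\pi(I))-bk\big].$$
It remains to choose $\pi$ so that the last bracket is at most $2\Xi$.

Suppose $f\in\mathcal H$. If the unions shatter a set, each of its singletons is the trace of a single $D_h$, so the set is a star centered at $f$. The unions thus have VC dimension at most $\mathfrak s$, an observation also used in sparsification [21]. By Sauer's lemma they have at most $(m+1)^{\mathfrak s}$ traces, and uniform weights suffice.

Suppose instead that $b\ge4d\ln(m+1)$. The sets $D_h$ have at most $(m+1)^d$ traces. Give $I'$ the weight $2^{-k'-1}(m+1)^{-dk'}$, where $k'$ is the least number of these traces whose union is $I'$. The weights sum to at most one, and $2\ln(1/\pi(I))\le2+4dk\ln(m+1)\le2+bk$. ∎

A single call to Cover may leave a region on which $h^*$ beats $f$. The geometric weights in Narrow make these losses telescope.

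**Lemma 2.** *With probability at least $1-L2^{-L}$, the output of Narrow satisfies*
$$\mu[(1-\phi)(\ell_f-\ell_{h^*})]\le2^{1-L}+4b/m.\tag{6}$$
*Moreover, $\mathbb E\,\mu[\phi]\le32\operatorname{err}_\mu(f)+64L^2\Xi/m$.*

*Proof.* Put $y_l=\mu(D_{h^*}\setminus G_{lL})$ and $z_l=\zeta(D_{h^*}\setminus G_{lL})$. For $(l-1)L<i\le lL$, apply Lemma 1 to $\mu$ restricted to the complement of $G_{i-1}$. By Markov's inequality, conditionally on the earlier calls,
$$\zeta(D_{h^*}\setminus G_i)\le y_{l-1}/4+2b/m$$
with probability at least $1/2$. The left side is non-increasing in $i$. Hence, with probability at least $1-L2^{-L}$, we have $z_l\le y_{l-1}/4+2b/m$ for all $1\le l\le L$.

Since $\omega_l=2\omega_{l-1}$, this implies $2\omega_lz_l\le\omega_{l-1}y_{l-1}+4\omega_lb/m$. Therefore
$$\mu[(1-\phi)(\ell_f-\ell_{h^*})]=\sum_{l=0}^L\omega_l(2z_l-y_l)\le2\omega_0z_0+4b/m.$$
As $\omega_0\le2^{-L}$ and $z_0\le1$, this proves (6).

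Lemma 1 also gives $\mathbb E\mu(G_i\setminus G_{i-1})\le32\,\mathbb E\zeta(G_i\setminus G_{i-1})+64\Xi/m$. Sum over $i$, and use $\phi\le\mathbf 1_{G_{L^2}}$ and $\zeta(\mathcal X)=\operatorname{err}_\mu(f)$. ∎

**Lemma 3.** *Run Finish on a fixed state and two independent blocks of $N$ i.i.d. examples. If $\Phi\le\nu+\eta$ with $\eta\ge0$, then with probability at least $1-\delta/2$ its output has excess risk $O(\eta+\sqrt{\nu C/N}+C/N)$. For any state, $\mathbb E\operatorname{err}(F)=O(\Phi+d/N)$.*

*Proof.* Put $\operatorname{err}(g)=\mathbb E|g(X)-Y|$ and $z=\operatorname{err}(F)$. Then
$$\operatorname{err}(g)=\Phi+\operatorname{err}_\mu(\hat h)-\operatorname{err}_\mu(h^*),\qquad z\le2\operatorname{err}(g).$$
Since $\operatorname{err}_\mu(h^*)\le\min\{\nu,\Phi\}$, integrating the tail bound (1) proves the second claim. Also, with probability at least $1-\delta/4$,
$$\operatorname{err}(g)\le\nu+\eta+O\big(\sqrt{\nu C/N}+C/N\big).\tag{7}$$

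Now fix $g$. Let $\alpha_l=\mathbb P(X\in E_l,F(X)\ne Y)$, $\beta_l=\mathbb P(X\in E_l,F(X)=Y)$ and $\Gamma_l=\alpha_l-\beta_l$. Flipping $F$ on $E_l$ lowers its error by $\Gamma_l$, and
$$\operatorname{err}(g)=z-\sum_l2^{-l}\Gamma_l.$$

For an average $\hat q$ of $N$ Bernoulli$(q)$ variables, Chernoff's bound and the inequality $\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$ give $\mathbb P(|\sqrt{\hat q}-\sqrt q|>u)\le2e^{-Nu^2}$. So with probability at least $1-\delta/4$, for every $l$, the values $\sqrt{\hat\alpha_l}$ and $\sqrt{\hat\beta_l}$ are within $\sigma_l$ of $\sqrt{\alpha_l}$ and $\sqrt{\beta_l}$. On this event $c_l\le\Gamma_l$, and we claim that
$$(c_l)_+\ge\Gamma_l-12\sigma_l\sqrt z.$$
If $\Gamma_l\le0$ or $\sigma_l>\sqrt z$, the right side is not positive. Otherwise $\beta_l<\alpha_l\le z$, and
$$c_l\ge(\sqrt{\alpha_l}-2\sigma_l)_+^2-(\sqrt{\beta_l}+2\sigma_l)^2\ge\Gamma_l-8\sigma_l\sqrt z-4\sigma_l^2,$$
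which proves the claim.

The error of the output is consequently at most
$$z-\max_l(c_l)_+\le z-\sum_l2^{-l}(c_l)_+\le\operatorname{err}(g)+12\sqrt z\sum_l2^{-l}\sigma_l.$$
The last term is $O(\sqrt{\operatorname{err}(g)C/N})$. Substituting (7) and using $2\sqrt{xy}\le x+y$ completes the proof. ∎

We now turn to Algorithm 1. A subscript $j$ on $p$ or $w$ refers to the state after epoch $j$. Let $j(n)$ be the number of epochs completed with $n$ reports. The first $j$ epochs use $2^{j+2}-4$ reports, so
$$2^{j(n)}>n/8\qquad\text{for }n<2M.\tag{8}$$

**Lemma 4.** *Under any schedule, the states and outputs of Algorithm 1 equal those of an ideal updater that receives every triple $(X,Y,U)$ in order of arrival. Example $s$ is queried with probability $\mathbb E\,\bar p_{j(n_s)}$.*

*Proof.* The ideal updater treats its $i$-th triple as a blank unless $U\le p_{j(i-1)}(X)$. Suppose the two runs agree through report $i-1$, and let report $i$ belong to example $s$. Since $A_s>s$, we have $n_s\le i-1$. The example was therefore sifted with $p_{j(n_s)}\ge p_{j(i-1)}$, and it was selected whenever the ideal updater needs it. The first claim follows by induction. The second holds because $(X_s,U_s)$ is independent of the state determined by the first $n_s$ reports. ∎

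The schedule is fixed, so the triples are i.i.d. in order of arrival. We analyze the ideal updater from here on.

We use the relative VC inequalities [22, Theorem 5.1]. For a family of events with growth function $\Pi$, with probability at least $1-\delta'$, each probability $q$ and its frequency $\hat q$ in $N$ trials satisfy $q-\hat q\le\sqrt{q\rho}$ and $\hat q-q\le\sqrt{\hat q\rho}$. Here $\rho=4(\ln\Pi(2N)+\ln(8/\delta'))/N$.

Apply this to the first block of epoch $j$, with $\delta'=2^{-L}$. Take as events the error sets of all $h\in\mathcal H$ and the event of being non-blank. Then $\Pi(2N)\le(2N+2)^d$, so $\rho\le\rho_j$. All these events therefore satisfy
$$q\le2\hat q+\rho_j,\qquad\hat q\le2q+\rho_j.\tag{9}$$
Call an epoch *good* if (9) holds and, when Narrow is called, (6) holds as well. The probability that some epoch is not good is at most $J(L+1)2^{-L}\le\epsilon\delta/2$.

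**Lemma 5.** *If epochs $1,\dots,j$ are good, then after epoch $j$ we have $h^*\in V$ and $\Phi\le\nu+\epsilon$. If epoch $j$ used step 2, then also $\bar w_j\le17\theta(\nu+\epsilon+\rho_j)$.*

*Proof.* Until Narrow is first called, we maintain that $h^*\in V$ and that $w$ is the indicator of a set containing $\mathrm{DIS}(V)$. Members of $V$ then agree outside the live set, so $\operatorname{err}_\mu(h^*)\le\operatorname{err}_\mu(f)$. By (9), $\hat e(h^*)\le4\hat e(f)+3\rho_j$. Thus both $h^*$ and $f$ survive step 2. They agree wherever $\phi=0$, so $\Phi$ is unchanged and the invariant persists.

Every survivor $h$ satisfies
$$\operatorname{err}_\mu(h)\le8\hat e(f)+7\rho_j\le8\hat e(h^*)+7\rho_j\le16\nu+15\rho_j.$$
Hence $\mathbb P(h\ne h^*)\le\operatorname{err}_\mu(h)+\operatorname{err}_\mu(h^*)\le17(\nu+\epsilon+\rho_j)$. The definition of $\theta$ gives the bound on $\bar w_j$.

An epoch that calls Narrow leaves $V$ unchanged. By (3) and (6), it raises $\Phi$ by at most $2^{1-L}+\epsilon/(2L)\le\epsilon/L$. There are at most $L$ epochs. ∎

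**Proof of Theorem 1.** The case $n_t<4$ is trivial. Otherwise, Finish receives blocks of size at least $n_t/8$, by (8) and the output rule. In the ideal run, these blocks are independent of the state passed to it. By Lemma 5, that state has $\Phi\le\nu+\epsilon$ with probability at least $1-\delta/2$. Apply Lemma 3. ∎

## Appendix B. Label complexity lemma

Put $S_j=\mathfrak sL^5/2^j$ and $\Delta_j=\theta(\nu+\epsilon+\rho_j)$. Both are at least $\rho_j$.

**Lemma 6.** *For $j<J$, we have $\mathbb E\bar p_j=O(\nu+\epsilon+\min\{1,S_j,\Delta_j\})$. Moreover, $\mathbb E\bar p_J=O(\nu+\epsilon)$.*

*Proof.* Lemma 5 gives $\mathbb E\Phi\le\nu+2\epsilon$ after every epoch. By (4), it suffices to bound $\mathbb E\bar w_j$. Runs containing an epoch that is not good contribute $O(\epsilon)$. The case $j=0$ and the bound $1$ are trivial.

If epoch $j$ is good and uses step 2, then $\bar w_j\le\bar w_{j-1}\le2\hat w+\rho_j\le3S_j$.

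If epoch $j$ calls Narrow, condition on everything through its first block. Provided the earlier epochs were good and (9) holds, we have $h^*\in V$, and hence $\operatorname{err}_\mu(f)\le4\nu+3\rho_j$. Lemma 2 bounds the conditional expectation of $\bar w_j=\mu[\phi]$ by
$$128\nu+96\rho_j+64L^4\Xi/2^j.$$
With $\Xi\le\mathfrak sL$, this is $O(\nu+S_j)$. For $j=J$ we have $b\ge4dL\ge4d\ln(m+1)$, so we may take $\Xi=1$ and obtain $O(\nu+\epsilon)$. This proves the bound involving $S_j$ and the claim for $J$.

It remains to treat $j<J$ with $S_j>70\Delta_j$. Suppose all epochs are good and Narrow is first called in epoch $i\le j$. By (9) and Lemma 5,
$$S_i<\hat w\le2\bar w_{i-1}+\rho_i\le34\Delta_{i-1}+\rho_i\le69\Delta_i.$$
For $i=1$, this uses $\bar w_0=1\le\Delta_0$. But $S_i/\Delta_i$ is non-increasing in $i$, which contradicts $S_j>70\Delta_j$. So epoch $j$ uses step 2, and Lemma 5 gives $\bar w_j\le17\Delta_j$. ∎

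**Proof of Theorem 2.** By Lemma 4, the expected number of queries is $\sum_{s\le t}\mathbb E\bar p_{j(n_s)}$. We have $j(n_s)=J$ exactly when $n_s\ge M$. Apply Lemma 6, using (8) for the remaining terms. ∎

## Appendix C. Lower bounds for every schedule

**Proof of Theorem 3.** Let $\psi_s=\min\{1,\mathfrak s/n_s\}$, and choose $s\le t$ maximizing $s\psi_s$. Then $\sum_{r\le t}\psi_r\le(1+\ln t)s\psi_s$. It suffices to bound the queries in the first $s$ steps in terms of $s\psi_s$.

Put $n=n_s$, and call the $n$ examples reported by time $s$ *early*. Change the schedule so that all outstanding reports arrive at time $s+1$. The first $s$ query decisions are unaffected, and they depend on labels only through the early examples. At time $s+1$, the learner must be accurate for sample size $s$.

*Arbitrary classes.* For $k\le\mathfrak s-1$, a star provides points $x_0,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ such that, for $i\ge1$, $h_i$ differs from $h_0$ on these points only at $x_i$. Let $\mathcal D_0$ put mass $u$ on each of $x_1,\dots,x_k$ and the rest on $x_0$, with labels given by $h_0$. Let $q_i$ count the queries at $x_i$ in the first $s$ steps under $\mathcal D_0$.

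First suppose $s\ge512\kappa^2d(n+1)$. Take
$$u=\frac1{8(n+1)},\qquad k=\min\{\mathfrak s-1,n+1\},\qquad\gamma=2\kappa\sqrt{\frac d{us}}\le\frac14.$$
Fix $i$, and let $\mathcal D_\pm$ modify $\mathcal D_0$ by making the label at $x_i$ Bernoulli$(1/2\pm\gamma)$. Both distributions have a Bayes classifier in $\mathcal H$ and best error at most $u$. The wrong prediction at $x_i$ costs $2\gamma u$, which exceeds the permitted excess risk $\kappa(\sqrt{ud/s}+d/s)$. The learner's views under $\mathcal D_+$ and $\mathcal D_-$ are therefore at total variation distance at least $1/2$.

Condition on the unlabeled points and the learner's coins. With probability at least $7/8$, no early example equals $x_i$. In that case the queries are those made under $\mathcal D_0$. The two views then differ only in $q_i$ independent labels, each with KL divergence at most $16\gamma^2$. Pinsker's and Jensen's inequalities give
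$$1/2\le1/8+\sqrt{8\gamma^2\,\mathbb Eq_i}.$$
Summing the resulting bounds on $\mathbb Eq_i$ yields $Q=\Omega(k/\gamma^2)=\Omega(s\psi_s/(\kappa^2d))$.

Now suppose $s<512\kappa^2d(n+1)$. Then $s\psi_s/(\kappa^2d)=O(\min\{\mathfrak s,s/(\kappa d)\})$. Take $u=2\kappa d/s$ and $k=\min\{\mathfrak s-1,\lfloor1/u\rfloor\}$. The output must be correct at $x_i$ with probability at least $3/4$, whether the labels come from $h_0$ or from $h_i$. The two runs coincide unless $x_i$ is queried, so $\mathbb Eq_i\ge1/2$. Thus $Q\ge k/2$, which proves the first claim.

*Products of thresholds.* Let $\mathcal X=[d]\times\mathbb N$ and $h_v(i,x)=\mathbf 1\{x\le v_i\}$ for $v\in\mathbb N^d$. This class has VC dimension $d$. Its star number is $2d$, since a star can use one point on each side of each threshold, and no more. By the inequality of arithmetic and geometric means, any $r$ points admit at most $(1+r/d)^d$ labelings.

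Put $K=\lfloor s/(2\kappa d)\rfloor$. We may assume $K\ge1$, since otherwise the claim is trivial. Let $X$ be uniform on $[d]\times[K]$, and let $Q$ be the largest expected number of queries over targets $v\in[K]^d$. For each target, with probability at least $1/2$ the learner both makes at most $4Q$ queries and has error at most $\kappa d/s$. Fix unlabeled points and coins for which this holds for at least half of the targets.

The early labels determine the query set. These targets therefore produce at most $(1+n/d)^d(1+4Q/d)^d$ distinct outputs. Two of them with the same output are at $\ell_1$ distance at most $2(\kappa d/s)dK\le d$. An $\ell_1$ ball of radius $d$ in $\mathbb Z^d$ has at most $2^d\binom{2d}d\le8^d$ points. Hence
$$K^d/2\le8^d(1+n/d)^d(1+4Q/d)^d.$$
It follows that $d+4Q\ge\frac s{64\kappa}\cdot\frac d{d+n}=\Omega(s\psi_s/\kappa)$. ∎

## Appendix D. Broadcast bounds

**Proof of Theorem 4.** Consider phase $k\ge1$, and condition on its reference classifier $f$. If $\mu$ is the live measure at the start of stage $i$, that stage's reports are draws from
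$$\mu'=\big(\gamma_i+(1-\gamma_i)\ell_f\big)\mu.$$
Lemma 2 applies to $\mu'$ with $\Xi=1$, because $b=4dL\ge4d\ln(m+1)$.

*Accuracy.* The function $\ell_f-\ell_{h^*}$ is positive only where $f$ errs, and there $\mu'=\mu$. Elsewhere $\mu'\le\mu$. So, whenever (6) holds for $\mu'$,
$$\mu[(1-\phi)(\ell_f-\ell_{h^*})]\le\mu'[(1-\phi)(\ell_f-\ell_{h^*})]\le17dL^4/N.$$
There are at most $L$ stages. Since $L\ge12$, their total failure probability is at most $L^22^{-L}\le2^{-L/3}\le\delta/(4N)$. Outside this event, the phase ends with
$$\Phi\le\nu+17dL^5/N.\tag{10}$$
By Lemma 3, its output has excess risk $O(\sqrt{\nu C/N}+dL^5/N)$ with probability at least $1-\delta$. This holds whatever $f$ is, so no union bound over phases is needed.

Phase $k$ lasts at most $N+RB+2N+B\le5N$ steps. If it is the last phase completed at time $t$, then $t/20\le N\le t$. Before phase 1 is completed, the output is $\mathcal P$ applied to $\min\{t-B,B\}=\Omega(t-B)$ examples, and (1) applies. This proves the risk bound.

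*Broadcasts.* Put $r=32\operatorname{err}(f)+64L^5/N$, and let $\bar w_i$ be the live mass after stage $i$. Since $\gamma_i\mu\le\mu'$, Lemma 2 gives
$$\gamma_i\,\mathbb E\bar w_i\le r.$$
An example of stage $i$ is broadcast with probability at most $\operatorname{err}(f)+\gamma_i\mathbb E\bar w_{i-1}$. This is at most $3r$ for $i\ge2$, and at most $r+2^{1-R}$ for $i=1$. The stages contain at most $N$ examples in total, not counting pauses.

As $\gamma_R=1$, (4) and (10) show that each of the final $2N$ examples is broadcast with probability $O(r+\nu+dL^5/N)$.

Now average over $f$. For $k\ge2$, Lemma 3 and (10), applied to the preceding phase, give $\mathbb E\operatorname{err}(f)=O(\nu+dL^5/N)$. For $k=1$, the same follows by integrating (1). The expected number of broadcasts in phase $k$ is thus
$$O\big(\nu N+dL^5+N2^{-R}\big),\qquad\text{where }N2^{-R}\le1+B\,2^{k-2^k}.$$
Every phase $k\ge1$ that has begun by time $t$ has $N=2^kB\le2t$. Summing over these phases, and adding $B$ for phase 0, gives $O(B+\nu t+d\log^6(t/\delta))$. ∎

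**Proof of Theorem 5.** Take $d$ shattered points. Give each of $x_1,\dots,x_{d-1}$ mass $u=\bar\nu/(d-1)$ and a Bernoulli$(1/2+v_i\gamma)$ label, where $\gamma=4\eta/\bar\nu\le1/4$ and $v$ is uniform on $\{\pm1\}^{d-1}$. The last point has the remaining mass and label $0$. Each of these distributions has $\nu\le\bar\nu$.

Each wrongly predicted sign costs $2\gamma u$. Excess risk at most $\eta$ therefore means that at most one eighth of the signs are wrong, so the expected fraction of wrong signs is at most $3/8$. The average error of a test between two distributions is at least $(1-\mathrm{TV})/2$. Hence flipping $v_i$ changes the law of the reports and coins by at least $1/4$ in total variation, on average over $v$ and $i$.

Given the coins and earlier reports, a memoryless sifter is a fixed set of labeled examples. If this set contains neither $(x_i,0)$ nor $(x_i,1)$, the law of the next report does not depend on $v_i$. Otherwise, flipping $v_i$ contributes KL divergence at most $16u\gamma^2$ by data processing, and $x_i$ is broadcast with probability at least $u/4$. By the chain rule, the total divergence is at most $64\gamma^2$ times the expected number of broadcasts of $x_i$.

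Let $Q$ be the expected total number of broadcasts, averaged over $v$. Pinsker's and Jensen's inequalities give $1/4\le\sqrt{32\gamma^2Q/(d-1)}$. Therefore $Q=\Omega(d\bar\nu^2/\eta^2)$. ∎
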